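# De-Sequentialized Monte Carlo with bounded weights: the exact growth exponent of the error

Claude

*Autonomous unpublished manuscript*

**Abstract.** De-Sequentialized Monte Carlo (dSMC) is a particle smoother that merges blocks of time steps along a binary tree. Corenflos, Chopin and Särkkä showed that, if its normalized weights are bounded by $\Omega$, then its $\mathcal L_p$ error with $N$ particles and horizon $T$ is $O(T^{2+\log_2\Omega}/\sqrt N)$. We determine the optimal exponent of $T$ under the same hypothesis, for every $\Omega>1$ and every $p\ge1$. It equals $1/4$ for $\Omega<2$, $1/2$ for $2\le\Omega\le5/2$, and $\frac12\log_2\frac{\Omega+\sqrt{\Omega^2-4}}2$ for $\Omega>5/2$. Our upper bounds hold for all $T$ and $N$ and need no mixing assumption. When $T+1$ is a power of two, two-state models attain them up to a constant factor, except for a factor $\log T$ at the single value $\Omega=5/2$.

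**Keywords:** Sequential Monte Carlo; Particle smoothing; Divide-and-conquer; Non-asymptotic bounds; Lower bounds

## 1 Introduction

A state-space model describes a hidden Markov chain $X_0,\dots,X_T$ on a space $\mathcal X$ through noisy observations. Write $\mathbb P_0$ for the initial law, $P_t$ for the transition kernels and $h_t$ for the observation likelihoods. The law of the trajectory given the data, called the smoothing distribution, is
$$\mathbb Q_{0:T}(dx_{0:T})\propto\mathbb P_0(dx_0)\prod_{t=1}^TP_t(dx_t\mid x_{t-1})\prod_{t=0}^Th_t(x_t).$$

The dSMC algorithm of Corenflos et al. (2022) approximates this law by sampling all time steps independently and then stitching adjacent blocks together. A balanced tree needs only about $\log_2T$ rounds of stitching. The main convergence result of that paper (Proposition 2.3 and Corollary 2.1 in the arXiv version) assumes that the normalized stitching weights are at most $\Omega$. It gives
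$$\big\|\mathbb Q^N_{0:T}(\varphi)-\mathbb Q_{0:T}(\varphi)\big\|_p\le C^p_{0:T}\frac{\sup|\varphi|}{\sqrt N},\qquad C^p_{0:T}=O\big(T^{2+\log_2\Omega}\big).\tag{1}$$
For $\Omega=2$, this asks for order $T^6$ particles to reach a fixed accuracy. The aim of this article is to find how many are really needed under the same hypothesis. For $\Omega=2$, the answer is order $T$.

### 1.1 Related work

dSMC belongs to the divide-and-conquer SMC family of Lindsten et al. (2017). Related tree constructions were proposed for smoothing by Ding and Gandy (2018) and for filtering by Crucinio and Johansen (2024). Kuntz et al. (2024) prove $\mathcal L_p$ inequalities, bias bounds and central limit theorems for this family. Their results give the rates in $N$ on a fixed tree, but do not identify the dependence on its size. To our knowledge, (1) is the best published bound for dSMC that is explicit in $T$.

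For sequential methods, the dependence on the horizon has been studied extensively. See Del Moral and Guionnet (2001) for filters, and Douc et al. (2011) and Dubarry and Le Corff (2013) for smoothers. These analyses assume that the model mixes. Here the weights may vanish, and the chain may remember its initial state forever.

We borrow several classical ideas. The decomposition into local sampling errors follows Del Moral (2004) and, on trees, Kuntz et al. (2024). Proposition 3.1 uses the positive-part decomposition behind the maximal coupling of Griffeath (1975) and Pitman (1976). Two of our lower bounds use Le Cam's two-point method (Tsybakov, 2009, Chapter 2).

### 1.2 Contributions

Section 2 states the main result, which gives the optimal exponent in (1) for every $\Omega>1$. In Section 3, we show that the upper bound on the weights by itself forces forgetting when $\Omega<2$. Section 4 treats $\Omega\ge2$, where forgetting can fail, and finds the rate at which the tree can amplify errors. Section 5 constructs models that attain the bounds. The moment computations that turn Sections 3 and 4 into $\mathcal L_p$ bounds are given in the appendices.

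## 2 The error of dSMC

We first recall the algorithm and state our result. We then introduce the objects used in its proof.

### 2.1 Tree structure and algorithm

Let $\nu_0,\dots,\nu_T$ be probability measures with $\nu_0\propto h_0\mathbb P_0$ and $P_c(\cdot\mid x)\ll\nu_c$. Let $\omega_c(x,y)$ be the density of $h_c(y)P_c(dy\mid x)$ with respect to $\nu_c$. For an interval $u=a{:}b$, define the probability measure
$$\mathbb Q_u(dx_u)=\frac1{L_u}\prod_{c=a+1}^b\omega_c(x_{c-1},x_c)\prod_{t=a}^b\nu_t(dx_t),\qquad0<L_u<\infty.$$

Fix a binary tree of intervals, of depth $D$, with root $0{:}T$ and singleton leaves. The children of an internal node are always denoted $l=a{:}c-1$ and $r=c{:}b$. Then
$$\mathbb Q_u=\bar\omega_u\cdot(\mathbb Q_l\otimes\mathbb Q_r),\qquad\bar\omega_u=\frac{L_lL_r}{L_u}\,\omega_c(x_{c-1},x_c).$$
Our only assumption is the one behind (1):
$$\bar\omega_u\le\Omega\quad\text{for every internal node }u.\tag{H}$$

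At each node, dSMC draws $N$ conditionally independent samples from a measure $\tilde\mu_u$ and forms their empirical measure $\mu_u$. At a leaf, $\tilde\mu_u=\nu_t$. At an internal node, $\tilde\mu_u\propto\omega_c\cdot(\mu_l\otimes\mu_r)$. If all the weights vanish, we set $\tilde\mu_u=\mu_l\otimes\mu_r$. The output is $\mathbb Q^N_{0:T}=\mu_{0:T}$.

The *height* of a node is $D$ minus its distance to the root. The tree is *balanced* if all leaves have height $0$ or $1$, as happens with midpoint splitting. A node of height $k$ then has between $2^{k-1}$ and $2^k$ elements.

### 2.2 Main result

Put $n=T+1\ge2$ and
$$\mathcal E_p=\sup_{|\varphi|\le1}\big\|\mathbb Q^N_{0:T}(\varphi)-\mathbb Q_{0:T}(\varphi)\big\|_p .$$
For $\Omega\ge2$, let
$$\lambda=\frac{\Omega+\sqrt{\Omega^2-4}}2,\qquad\text{so that}\qquad\lambda+\lambda^{-1}=\Omega .$$
Note that $\lambda=2$ when $\Omega=5/2$. Define
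$$\mathcal R=\begin{cases}\sqrt{(\log n)/N}+\sqrt n/N,&1<\Omega<2,\\[2pt]\sqrt{n/N},&2\le\Omega\le5/2,\\[2pt]\sqrt{n^{\log_2\lambda}/N},&\Omega>5/2.\end{cases}$$
Throughout, $C$ denotes a finite positive constant that depends only on $\Omega$ and $p$ and may change from line to line.

**Proposition 2.1 (Main result).** *Let $\Omega>1$, $1\le p<\infty$ and $N\ge1$, and let the tree be balanced.*

*(i) Every model satisfying (H) has $\mathcal E_p\le C\min(1,\mathcal R)$ if $\Omega\ne5/2$, and $\mathcal E_p\le C\min(1,\mathcal R\log n)$ if $\Omega=5/2$.*

*(ii) If $n=2^D$, there is a two-state model satisfying (H), possibly depending on $n$ and $N$, for which $\mathcal E_p\ge\mathcal E_1\ge C^{-1}\min(1,\mathcal R)$.*

Part (i) is proved in Appendices A and B, and part (ii) in Section 5. Multiplying by $\sqrt N$ and maximizing over $N$ gives the optimal form of (1).

**Corollary 2.1.** *Let $n=2^D$, and let $C^p_{0:T}$ be the smallest constant for which the inequality in (1) holds for all $N$ and all models satisfying (H). Then*
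$$C^p_{0:T}\asymp\begin{cases}T^{1/4},&1<\Omega<2,\\T^{1/2},&2\le\Omega<5/2,\\T^{\frac12\log_2\lambda},&\Omega>5/2.\end{cases}$$
*For $\Omega=5/2$, it lies between $C^{-1}\sqrt n$ and $C\sqrt n\log n$.*

| $\Omega$ | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|
| Exponent of $T$ in (1) | 2.58 | 3 | 4 | 5.32 |
| Optimal exponent | 0.25 | 0.5 | 0.95 | 1.65 |

**Remark 2.1.** Appendix A does not use balance. For $\Omega\ge2$ with $\Omega\ne5/2$, it gives $C^p_{0:T}=O(\max(2,\lambda)^{D/2})$ on every tree of depth $D$. The corresponding bound of Corenflos et al. (2022) is $O((4\Omega)^D)$.

### 2.3 Propagation of test functions

All test functions are bounded and measurable. For $f$ on $\mathcal X^u$, we write $|f|_p$ for its $\mathcal L_p(\mathbb Q_u)$ norm, $|f|_\infty=\sup|f|$, and $\bar f=f-\mathbb Q_u(f)$. The set of nodes $d$ generations below $u$ is $u_d$.

Set $f_l(x_l)=\int\bar\omega_uf\,\mathbb Q_r(dx_r)$, and define $f_r$ symmetrically. Iterating gives, for $v\in u_d$, a function $f_v=\Gamma^u_vf$ on $\mathcal X^v$, where $\Gamma^u_v$ is a nonnegative kernel. It satisfies
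$$\mathbb Q_v(f_vg)=\mathbb Q_u(fg)\ \text{ for all } g\text{ on }\mathcal X^v,\qquad|f_v|_\infty\le\Omega^d|f|_\infty.\tag{2}$$
We write $\bar f_v$ for $(\bar f)_v$, which is centred under $\mathbb Q_v$.

Let $S$ be a family of disjoint nodes inside $u$. Under $\mathbb Q_u$, the density of $(X_v)_{v\in S}$ with respect to $\bigotimes_{v\in S}\mathbb Q_v$ is
$$R^u_S=\int\prod_z\bar\omega_z\prod_{t\in u\setminus\bigcup S}\nu_t(dx_t),$$
where $z$ runs over the internal nodes inside $u$ that are not contained in a member of $S$. In particular, $R^u_v=\Gamma^u_v1$. Suppose that $S$ has at least two members. Let $z$ be the smallest node containing them all, and let its children split $S$ into $S_l$ and $S_r$. Fubini's theorem gives the pointwise bound
$$R^u_S\le\Omega\,|R^u_z|_\infty\,R^l_{S_l}R^r_{S_r}.\tag{3}$$

On $\mathcal X^{a:b}$, write $F\otimes H$ for the function $F(x_a)H(x_b)$. Consider a *branch* $v=v_0\subset v_1\subset\dots\subset v_d=u$, and let $w_j$ be the sibling of $v_j$. We call step $j$ a *right step* if $w_j$ lies to the right of $v_j$. In that case,
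$$\Gamma^{v_{j+1}}_{v_j}(F\otimes H)=F\otimes M_jH,\qquad M_jH(x)=\mathbb Q_{w_j}\big(\bar\omega_{v_{j+1}}(x,\cdot)\otimes H\big).\tag{4}$$
A left step acts on $F$ in the same way.

We also use two classical inequalities for $p\ge2$. For independent centred variables (Rosenthal, 1970),
$$\Big\|\sum_iY_i\Big\|_p\le C\Big(\sum_i\|Y_i\|_2^2\Big)^{1/2}+C\Big(\sum_i\|Y_i\|_p^p\Big)^{1/p}.\tag{5}$$
For martingale differences (Burkholder, 1973, combined with Minkowski's inequality),
$$\Big\|\sum_iY_i\Big\|_p^2\le C\sum_i\|Y_i\|_p^2.\tag{6}$$

## 3 Forgetting when $\Omega<2$

In this section, $\Omega<2$ and the tree is balanced. We show that the two ends of a long block are nearly independent, and deduce that errors are not amplified.

### 3.1 Forgetting within a block

**Proposition 3.1.** *For a node $w=a{:}b$, put $\vartheta_w=(\Omega/2)^{b-a}$. Then*
$$\big|\mathbb Q_w(F\otimes H)-\mathbb Q_w(F\otimes1)\,\mathbb Q_w(1\otimes H)\big|\le2\vartheta_w|F|_\infty|H|_\infty.$$

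*Proof.* The case $a=b$ is trivial, so let $m=b-a\ge1$. The law $\mathbb Q_w$ is that of a Markov chain, with kernels $\Pi_t$ say. Its density with respect to $\bigotimes_t\nu_t$ is a product of $m$ normalized weights, so it is at most $\Omega^m$.

Let $g$ be the density of $X_a$, and fix $x$ with $g(x)>0$. Let $\zeta_t$ be the law of $X_t$ given $X_a=x$ minus the unconditional law of $X_t$. Let $S_t$ be a positive set in a Hahn decomposition of $\zeta_t$. Since $\zeta_t=\zeta_{t-1}\Pi_t$,
$$\zeta_t^+\le1_{S_t}\cdot(\zeta_{t-1}^+\Pi_t),\qquad\zeta_t^-\le1_{S_t^c}\cdot(\zeta^-_{t-1}\Pi_t).$$
The measures $\zeta_b^+$ and $\zeta_b^-$ have the same mass $\Delta(x)$. Iterating the two inequalities over $a<t\le b$ gives
$$\Delta(x)\le\mathbb Q_w(X_t\in S_t\ \forall t>a\mid X_a=x)\le\frac{\Omega^m}{g(x)}\prod_{t>a}\nu_t(S_t),$$
$$\Delta(x)\le\mathbb Q_w(X_t\notin S_t\ \forall t>a)\le\Omega^m\prod_{t>a}\nu_t(S_t^c).$$
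Multiply these bounds and use $\nu_t(S_t)\nu_t(S_t^c)\le1/4$. This gives $\Delta(x)\le\vartheta_w/\sqrt{g(x)}$. The covariance in the statement is therefore at most $2\vartheta_w|F|_\infty|H|_\infty\,\nu_a(\sqrt g)$ in absolute value, and $\nu_a(\sqrt g)\le1$. ∎

### 3.2 Stability

**Proposition 3.2.** *There is a constant $A=A(\Omega)$ such that, for all $u$, $d$ and $f$,*
$$\max_{v\in u_d}|R^u_v|_\infty\le A,\qquad\sum_{v\in u_d}|\bar f_v|_2^2\le C|f|_2^2.$$

*Proof.* Take the branch from $v$ to $u$. Let $i<j$ be right steps with only left steps between them. Then $F=R^{v_j}_{v_{i+1}}$ depends only on the first coordinate, and $|F|_\infty\ge1$ because $F$ is a probability density. With $g=M_j1\le\Omega$, identity (4) gives
$$R^{v_j}_{v_i}=F\otimes M_i1,\qquad R^{v_{j+1}}_{v_i}=F\otimes M_ig.$$
Put $\kappa=\mathbb Q_{w_i}(1\otimes g)$. By Proposition 3.1,
$$\big|R^{v_{j+1}}_{v_i}-\kappa R^{v_j}_{v_i}\big|\le2\Omega^2\vartheta_{w_i}|F|_\infty.$$
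Integrating against $\mathbb Q_{v_i}$ shows that $|1-\kappa|$ obeys the same bound. Using $R^{v_j}_{v_i}\le\Omega|F|_\infty$ and then (2), we get
$$\big|R^{v_{j+1}}_v-R^{v_j}_v\big|\le4\Omega^{i+3}\vartheta_{w_i}|F|_\infty^2.\tag{7}$$
The same holds with left and right exchanged. This covers all steps except the first right step and the first left step, for which we use $R_v^{v_{j+1}}\le\Omega R_v^{v_j}$.

Each index $i$ occurs in (7) at most once. Since $w_i$ has at least $2^{i-1}$ elements, $\sum_i4\Omega^{i+3}\vartheta_{w_i}$ is bounded by a finite constant $\Sigma=\Sigma(\Omega)$. If all steps are on the same side, then $F=1$, and so $R_v^u\le A_1:=\Omega+\Sigma$. In general, $F$ comes from such a one-sided branch, so $|F|_\infty\le A_1$. Hence $R^u_v\le A:=\Omega^2(1+A_1^2\Sigma)$.

For the second claim, let $g_v$ be functions on $\mathcal X^v$, for $v\in u_d$. Suppose that $v$ lies to the left of $v'$, with $m\ge8$ members of $u_d$ between them. Choose $j$ with $2^{j+1}\le m<2^{j+2}$. The nodes of height $j$ partition $0{:}T$, so the gap between $v$ and $v'$ contains one of them, $w=a{:}b$. It has more than $m/8$ elements.

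By the chain structure, $R^u_{\{v,w,v'\}}$ factorizes as $F(x_v,x_a)H(x_b,x_{v'})$. By (3), it is at most $A^5\Omega^2$. Integrating out $x_w$ with Proposition 3.1 shows that $R^u_{\{v,v'\}}$ is uniformly within $C\vartheta_w$ of a product $F_0(x_v)H_0(x_{v'})$. The covariance
$$\mathbb Q_u(g_vg_{v'})\,\mathbb Q_u(1)-\mathbb Q_u(g_v)\,\mathbb Q_u(g_{v'})$$
vanishes when that product replaces $R^u_{\{v,v'\}}$ in all four integrals. Therefore
$$|\operatorname{Cov}_{\mathbb Q_u}(g_v,g_{v'})|\le C(\Omega/2)^{m/8}|g_v|_2|g_{v'}|_2.$$
For $m<8$ or $v=v'$, Cauchy–Schwarz gives the bound $A|g_v|_2|g_{v'}|_2$. Summing over pairs, we obtain $\operatorname{Var}_{\mathbb Q_u}(\sum_vg_v)\le C\sum_v|g_v|_2^2$.

Finally, take $g_v=\bar f_v$. By (2),
$$\sum_v|\bar f_v|_2^2=\mathbb Q_u\Big(\bar f\sum_v\bar f_v\Big)\le C|f|_2\Big(\sum_v|\bar f_v|_2^2\Big)^{1/2}.\qquad∎$$

## 4 Amplification when $\Omega\ge2$

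The tree is now arbitrary. By (2), a single merge amplifies an error by at most $\Omega$. We show that this rate cannot be sustained along a branch, and then consider a whole level at once.

### 4.1 Growth along a branch

**Proposition 4.1.** *If $\Omega\ge12/5$, then $|R^u_v|_\infty\le C\lambda^d$ for all $v\in u_d$.*

*Proof.* We have $\lambda^2>3$ and $\lambda^2=\Omega^2-2-\lambda^{-2}$. Hence
$$\eta:=\lambda^2/\Omega-(\Omega-1)\in(0,1).\tag{8}$$

*Step 1: a scalar recursion.* By (4), we can write $R^u_{v_j}=\varepsilon_j^{-1}F_j\otimes H_j$, where $F_j,H_j\ge0$ have supremum one, $F_d=H_d=1$ and $\varepsilon_d=1$. Put $\ell_j=\varepsilon_{j+1}/\varepsilon_j\in(0,\Omega]$. At a right step, $F_j=F_{j+1}$ and $M_jH_{j+1}=\ell_jH_j$. Since $R^u_{v_j}$ is a probability density, $\mathbb Q_{v_j}(F_j\otimes H_j)=\varepsilon_j$. Define
$$s_j=\mathbb Q_{v_j}(F_j\otimes1),\qquad t_j=\mathbb Q_{v_j}(1\otimes H_j),\qquad z_j=s_jt_j,$$
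all of which lie in $[0,1]$.

At a right step, let $\kappa=\mathbb Q_{w_j}(1\otimes H_{j+1})$. By (H), $\ell_j\le\Omega\kappa$ and $M_j(1-H_{j+1})\le\Omega(1-\kappa)$. Thus
$$M_j1\le\ell_jH_j+\Omega-\ell_j.$$
Integrate this inequality against $\mathbb Q_{v_j}$, with and without the factor $F_j$. Together with (2) and (4), this gives
$$t_{j+1}=\ell_jt_j,\qquad\ell_j\le\Omega-1+t_{j+1},\qquad s_{j+1}\le(\Omega-\ell_j)s_j+\varepsilon_{j+1}.\tag{9}$$
At a left step, $s$ and $t$ exchange roles. In both cases,
$$z_{j+1}\le\ell_j(\Omega-\ell_j)z_j+\varepsilon_{j+1}.\tag{10}$$

*Step 2: stretches on which $z_j$ is small.* Put $\delta=\eta^2/\Omega$. We claim that
$$z_j\le\delta\ \text{ for all }J<j<\tau\quad\Longrightarrow\quad\prod_{j=J}^{\tau-1}\frac{\ell_j}\lambda\le\Omega.\tag{11}$$

First consider consecutive right steps $i,\dots,k-1$, and put $\Lambda_j=\ell_j\cdots\ell_{k-1}$. By (9), $t_{j+1}\Lambda_{j+1}=t_k\le1$, and so $\Lambda_j\le(\Omega-1)\Lambda_{j+1}+1$. It follows by induction that a run of $m\ge1$ steps on one side has product at most $\Omega\lambda^{m-1}$. Indeed, this holds for $m=1$, and (8) gives
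$$(\Omega-1)\Omega\lambda^{m-1}+1\le(\lambda^2+1)\lambda^{m-1}=\Omega\lambda^m.$$

Call step $j$ *fast* if $\ell_j>\lambda^2/\Omega$, and *slow* otherwise. By (9), a fast right step has $t_{j+1}>\eta$ and $t_j>\eta/\Omega$. A fast left step has the same bounds for $s$. Two fast steps $j-1$ and $j$ on opposite sides therefore force $z_j>\delta$.

Under the hypothesis of (11), each maximal run of fast steps is thus one-sided. It contributes a factor of at most $\Omega/\lambda$ to the product, while each slow step contributes at most $\lambda/\Omega$. The number of runs exceeds the number of slow steps by at most one. This proves (11).

*Step 3: a potential function.* Let $E_j=\varepsilon_j\lambda^{d-j}$, so that $E_d=1$ and $E_{j+1}/E_j=\ell_j/\lambda$. We must bound $E_0$ from below. Put $\gamma=\lambda^2-1$. On $[0,\Omega]$, the function $\ell^{\gamma+1}(\Omega-\ell)$ is maximal at $\ell=\lambda$, where it equals $\lambda^\gamma$. So (10) implies
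$$E_{j+1}^\gamma z_{j+1}\le E_j^\gamma z_j+E_{j+1}^{\gamma+1}\lambda^{j+1-d}.\tag{12}$$

Let $c_0=\delta\Omega^{-\gamma-1}/6$, and let $\tau$ be the first index with $E_\tau\ge c_0$. If $\tau=0$, we are done. Otherwise $E_j\le E_\tau\le\Omega c_0$ for all $j\le\tau$. Let $J$ be the last index up to $\tau$ with $z_J>\delta$, and take $J=0$ if there is none. By (11), $E_\tau\le\Omega E_J$, which settles the case $J=0$.

If $J>0$, sum (12) and use $\sum_{i\ge0}\lambda^{-i}\le3$:
$$\delta\Omega^{-\gamma}E_\tau^\gamma\le E_J^\gamma z_J\le E_0^\gamma+3\Omega c_0E_\tau^\gamma=E_0^\gamma+\tfrac12\delta\Omega^{-\gamma}E_\tau^\gamma.$$
Hence $E_0\ge(\delta/2)^{1/\gamma}c_0/\Omega$. Since $|R_v^u|_\infty\le1/\varepsilon_0=\lambda^d/E_0$, the result follows. ∎

### 4.2 Growth across a level

Define
$$\rho_d=\begin{cases}2^d,&2\le\Omega<5/2,\\(d+1)^22^d,&\Omega=5/2,\\\lambda^d,&\Omega>5/2.\end{cases}$$

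**Proposition 4.2.** *For $\Omega\ge2$ and $p\ge2$,*
$$\Big(\sum_{v\in u_d}|f_v|_p^p\Big)^{1/p}\le C\rho_d^{1-1/p}|f|_p.$$

*Proof.* We may assume $\Omega\ge12/5$, because increasing $\Omega$ to that value does not change $\rho_d$. Put $\alpha=\log_2\lambda$.

Let $S\subset u_d$ have $m$ members. The union of the branches from $S$ to $u$ has at most
$$\sum_{j=1}^d\min(2^j,m)\le m(d-\log_2m+3)$$
edges. Iterating (3) produces $m-1$ factors $\Omega$ and $2m-1$ densities along edge-disjoint branches. Proposition 4.1 therefore gives
$$R^u_S\le\big(C(2^d/m)^\alpha\big)^m.$$

Take functions $g_v$ on $\mathcal X^v$, and let $g_{(m)}$ be the $m$-th largest of the values $|g_v(X_v)|$. Put $\kappa_m=(2^d/m)^\alpha/m$ and $\psi(y)=\sum_v\mathbb Q_v(|g_v|>y)$. A union bound over $S$, with $m!\ge(m/e)^m$, yields
$$\mathbb Q_u(g_{(m)}>y)\le\min\big\{1,(C\kappa_m\psi(y))^m\big\}\le C\kappa_m\psi(y).$$

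Let $q=p/(p-1)\le2$. Integrating against $qy^{q-1}dy$ and applying Minkowski's inequality, we obtain
$$\Big|\sum_vg_v\Big|_q\le C\Big(\sum_{m\le2^d}\kappa_m^{1/q}\Big)\Big(\sum_v|g_v|_q^q\Big)^{1/q},$$
where the norm on the left is taken under $\mathbb Q_u$. Moreover,
$$\sum_{m\le2^d}\kappa_m^{1/q}\le\Big(\sum_{m\le2^d}\kappa_m^{1/2}\Big)^{2/q}=\Big(2^{d\alpha/2}\sum_{m\le2^d}m^{-(1+\alpha)/2}\Big)^{2/q}\le C\rho_d^{1/q}.$$
The three cases in the definition of $\rho_d$ correspond to $\alpha<1$, $\alpha=1$ and $\alpha>1$. The claim follows by duality, since $\sum_v\mathbb Q_v(f_vg_v)=\mathbb Q_u(f\sum_vg_v)$. ∎

## 5 Lower bounds

We now prove Proposition 2.1(ii). Throughout, $n=2^D$, $h_0=1$ and $\mathbb P_0=\nu_0$.

### 5.1 Independent states

Let $\Omega>1$, let each $\nu_t$ be uniform on $\{-1,1\}$, and let $P_t(\cdot\mid x)=\nu_t$.

First take all $h_t=1$ and $\varphi(x)=x_0$. Along the leftmost branch, the estimates $Y_0,\dots,Y_D$ of $\varphi$ form a martingale. With $Y_{-1}=0$, they satisfy
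$$\mathbb E[1-Y_k^2\mid Y_{k-1}]=(1-1/N)(1-Y_{k-1}^2).$$
Thus $\|Y_D\|_2^2=1-(1-1/N)^{D+1}\asymp\min\{1,(D+1)/N\}$. By (6) and $|Y_D|\le1$, the quantity $\|Y_D\|_4^2$ has the same order. Hölder's inequality then gives
$$\mathcal E_1\ge\|Y_D\|_1\ge\|Y_D\|_2^3/\|Y_D\|_4^2\ge C^{-1}\min\{1,\sqrt{(\log n)/N}\}.$$

Next take $h_t(y)=1+\kappa y$ for odd $t$ and $h_t=1$ for even $t$, where $\kappa=\min(\Omega-1,1/2)$. Then (H) holds, and all weights above height one are constant. Under $\mathbb Q_{0:T}$, the $m=n/2$ odd coordinates are independent with mean $\kappa$. Under the mean measure $\mathbb E\mathbb Q^N_{0:T}$ they are also independent, with mean
$$\mathbb E\frac{Y+\kappa}{1+\kappa Y}=\kappa-\kappa(1-\kappa^2)\,\mathbb E\frac{Y^2}{1+\kappa Y}\le\kappa-\frac{\kappa(1-\kappa)}N,$$
where $Y$ is an average of $N$ independent uniform signs.

Put $s=(1+\kappa)/2$, and let $\varphi$ be the indicator that at least $\lceil ms\rceil$ odd coordinates equal one. The derivative of $\mathbb P(\mathrm{Bin}(m,s')\ge\lceil ms\rceil)$ in $s'$ is $m\,\mathbb P(\mathrm{Bin}(m-1,s')=\lceil ms\rceil-1)$. It is nonnegative, and by Stirling's formula it is at least $C^{-1}\sqrt m$ for $s-1/(4\sqrt m)\le s'\le s$. The bias, and hence $\mathcal E_1$, is therefore at least $C^{-1}\min(1,\sqrt n/N)$.

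The worse of these two models proves the case $1<\Omega<2$.

### 5.2 Constant trajectories

The remaining examples use a two-point argument. Suppose that the laws of the output under two models are at Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, they have a common part of mass at least $1/2$. If the two values of $\mathbb Q_{0:T}(\varphi)$ differ by $a$, where $|\varphi|\le1$, then one of the models has $\mathcal E_1\ge a/4$.

Let $\mathcal X=\{0,1\}$. Any positive diagonal weight is realized by $P_c(\cdot\mid x)=\delta_x$ and $h_c(y)=\omega_c(y,y)\nu_c(y)$. Take $\omega_c(x,y)=1\{x=y\}$ and $\nu_t(1)=(1+\theta)/2$, with $0\le\theta<1$. Each $\mathbb Q_u$ is carried by the two constant paths and gives mass $q_u\ge1/2$ to the path of ones. Hence
$$\bar\omega_u\le\frac1{q_lq_r+(1-q_l)(1-q_r)}\le2.$$

Compare $\theta=0$ with $\theta=\frac12\min\{1/n,1/\sqrt{nN}\}$. The two runs differ only in the law of the $nN$ leaf samples, so the divergence is at most $nN\theta^2\le1/4$. On the other hand,
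$$\mathbb Q_{0:T}(x_0=1)=\tfrac12+\tfrac12\tanh(n\operatorname{artanh}\theta)\ge\tfrac12+\tfrac14n\theta.$$
One of the two models therefore has $\mathcal E_1\ge\frac1{32}\min(1,\sqrt{n/N})$. This proves the case $2\le\Omega\le5/2$.

### 5.3 A change point

Let $\Omega>5/2$ and $\mathcal X=\{0,1\}$. Call a node $w$ a *$q$-block* if $L_w=1$ and $\mathbb Q_w$ gives mass $q$ to the path of ones and $1-q$ to the path of zeros. Any node can be made a $q$-block, for any $q\in(0,1)$, with normalized weights at most $2$. This is clear for a leaf. For an internal node, make both children $q'$-blocks and take
$$q'=\frac{\sqrt q}{\sqrt q+\sqrt{1-q}},\qquad\omega(x,y)=\big(\sqrt q+\sqrt{1-q}\big)^21\{x=y\}.$$

Choose a branch $v_1\subset\dots\subset v_D$, with $v_j$ of height $j$, whose steps alternate right, left, right, and so on. On $v_1=\{c-1,c\}$, take $\nu_{c-1}(0)=\lambda/(1+\lambda)$, take $\nu_c$ uniform, and set
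$$\omega_c(x,y)=2\cdot1\{x=y\}+\epsilon\,1\{x=0,\,y=1\},\qquad0<\epsilon\le1.$$
This weight is realized by $P_c(1\mid0)=\epsilon/2$, $P_c(1\mid1)=1$, $h_c(1)=1$ and $h_c(0)=(1-\epsilon/2)^{-1}$.

Attach each sibling with the weight $\Omega\,1\{x=y\}$. Make each right sibling a $(\lambda/\Omega)$-block and each left sibling a $(\lambda^{-1}/\Omega)$-block. Recall that $\lambda+\lambda^{-1}=\Omega$. A right step thus multiplies the unnormalized mass of a path by $\lambda$ if it ends in $1$, and by $1/\lambda$ otherwise. A left step multiplies it by $\lambda$ if it starts with $0$, and by $1/\lambda$ otherwise.

Only three paths carry mass on $v_j$. The two constant paths exchange the masses $\lambda/(1+\lambda)$ and $1/(1+\lambda)$ at each step. The path $0\cdots01\cdots1$ gains a factor $\lambda$ at every step. Therefore
$$L_{v_j}=1+\kappa\epsilon\lambda^{j-1},\qquad\kappa=\frac\lambda{2(1+\lambda)}\in[1/4,1/2].$$
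These constants exceed one and increase with $j$, so (H) holds.

Compare $\epsilon_0=\lambda^{1-D}$ with $\epsilon_1=(1-\Delta)\epsilon_0$, where $\Delta=\frac12\min\{1,(N\epsilon_0)^{-1/2}\}$. The smoothing probabilities of the non-constant path differ by at least $\kappa\Delta/(1+\kappa)^2\ge\Delta/9$.

The two runs differ only in the resampling at $v_1$. Let $a$ and $b$ be the fractions of zeros at its two leaves. If $ab+(1-a)(1-b)=0$, then $\tilde\mu_{v_1}$ does not depend on $\epsilon$. Otherwise, $\epsilon$ affects only the odds of drawing $(0,1)$. These odds equal $\epsilon Y$, where
$$Y=\frac{a(1-b)}{2\{ab+(1-a)(1-b)\}}\le\frac N{Nb+1}.$$
Here we used $Y\le1/(2b)$ when $b>0$, and $Y\le N/2$ when $b=0$. Since $Nb\sim\mathrm{Bin}(N,1/2)$, the right-hand side has mean at most $2$.

For one draw, the $\chi^2$ divergence is $\Delta^2\epsilon_0Y/(1+\epsilon_1Y)^2$. The total Kullback–Leibler divergence is therefore at most $2N\epsilon_0\Delta^2\le1/2$. One of the two models has
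$$\mathcal E_1\ge\tfrac1{72}\min\big\{1,\sqrt{\lambda^{D-1}/N}\big\}.$$
Since $\lambda^D=n^{\log_2\lambda}$, this completes the proof of Proposition 2.1(ii). ∎

## 6 Discussion

Under (H), the worst-case number of particles needed for a small fixed error is of order $\sqrt T$, $T$ or $T^{\log_2\lambda}$, depending on $\Omega$. Each regime has its own cause. Below $2$, it is the accumulation of small normalization biases. From $2$ onwards, the model can retain one bit over the whole horizon. Above $5/2$, the dominant effect is a rare local event that is amplified alternately from the right and from the left.

At $\Omega=5/2$ we have determined the exponent, but a factor $\log T$ separates our upper and lower bounds. Our constants are not uniform as $\Omega$ approaches $2$ from below or approaches $5/2$. Like (1), the results concern multinomial resampling and leaves sampled from $\nu_t$. Other resampling schemes, and the conditional version of dSMC, are left for future work.

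## Appendix A. Proof of Proposition 2.1(i) for $\Omega\ge2$

Both appendices use the following fact. Let $Y,Y'$ be independent random signed measures such that $\mathbb E|Y(f)|^q\le\pi(|f|^q)$ and $\mathbb E|Y'(f)|^q\le\pi'(|f|^q)$ for all $f$, where $\pi,\pi'$ are finite measures. Conditioning on $Y'$ and applying Fubini's theorem gives
$$\mathbb E|(Y\otimes Y')(f)|^q\le(\pi\otimes\pi')(|f|^q).\tag{13}$$

Put $\sigma_k^2=\rho_k/N$. We prove that $\mathcal E_p\le C\sigma_D$ on any tree. This suffices, because $\mathcal E_p\le2$ always holds and $2^D\le2n$ on a balanced tree. We use
$$\rho_0=1,\qquad\rho_{d+1}\ge2\rho_d,\qquad\rho_d\rho_j\le(1+\min(d,j))^2\rho_{d+j}.\tag{14}$$

**A stopped error process.** At a leaf, put $\tilde\gamma_u=\mathbb Q_u$. At an internal node, put $\tilde\gamma_u=\bar\omega_u\cdot(\gamma_l\otimes\gamma_r)$. In both cases, let $Z_u=\tilde\gamma_u(1)$ and $\gamma_u=Z_u\mu_u$. Then $\tilde\gamma_u=Z_u\tilde\mu_u$, and induction gives the usual unbiasedness property $\mathbb E\gamma_u=\mathbb E\tilde\gamma_u=\mathbb Q_u$.

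Let $G_u$ be the event that $Z_v\le2$ for every node $v\subseteq u$. It is determined before the sampling at $u$. Define
$$\xi_u=1_{G_u}(\gamma_u-\tilde\gamma_u),\qquad\tilde\delta_u=\bar\omega_u\cdot\big((\mathbb Q_l+\delta_l)\otimes(\mathbb Q_r+\delta_r)\big)-\mathbb Q_u,\qquad\delta_u=\tilde\delta_u+\xi_u,$$
with $\tilde\delta_u=0$ at leaves. By induction, $\tilde\delta_u=\tilde\gamma_u-\mathbb Q_u$ on $G_l\cap G_r$, and $\delta_u=\gamma_u-\mathbb Q_u$ on $G_u$.

Put $U_u=\bar\omega_u\cdot(\delta_l\otimes\delta_r)$, with $U_u=0$ at leaves. Expanding the product gives
$$\delta_u(f)=\sum_{d\ge0}\sum_{v\in u_d}\{\xi_v(f_v)+U_v(f_v)\}.\tag{15}$$
The same formula without the term $\xi_u(f)$ holds for $\tilde\delta_u(f)$. All terms are centred, and nodes on the same level contribute independent terms.

**The induction.** Write $[f]_k=|f|_2+\sigma_k^{1-2/p}|f|_p$. We claim that, for $p=2,4,8,\dots$, there are constants $K_p$ and $\epsilon_p\in(0,1]$ such that every node $u$ of height $k$ with $\sigma_k\le\epsilon_p$ satisfies
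$$\max\{\|\delta_u(f)\|_p,\|\tilde\delta_u(f)\|_p\}\le K_p\sigma_k[f]_k.\tag{16}$$
We argue by induction on $p$ and then on $k$, taking $K_p$ nondecreasing and $\epsilon_p$ nonincreasing in $p$. The constants $C$ below may depend on $K_{p/2}$, but not on $K_p$.

Let $v$ have height $j\le k$, and let $g$ be a function on $\mathcal X^v$. Unbiasedness gives $\|\xi_v(g)\|_2^2\le2|g|_2^2/N$. For $p\ge4$, applying (5) conditionally gives
$$\|\xi_v(g)\|_p\le CN^{-1/2}\|1_{G_v}\tilde\gamma_v(g^2)\|_{p/2}^{1/2}+CN^{-1+1/p}|g|_p.$$
By (16) for $p/2$,
$$\|1_{G_v}\tilde\gamma_v(g^2)\|_{p/2}\le|g|_2^2+K_{p/2}\big(\sigma_j|g|_4^2+\sigma_j^{2-4/p}|g|_p^2\big).$$
Define $\theta\in(0,1]$ by $\theta(1-2/p)=1/2$. Hölder's inequality gives
$$\sigma_j^{1/2}|g|_4\le|g|_2^{1-\theta}\big(\sigma_j^{1-2/p}|g|_p\big)^\theta\le[g]_j.$$
Since $\sigma_j^2\ge1/N$, we conclude that $\|\xi_v(g)\|_p\le CN^{-1/2}[g]_j$.

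Now take $j=k-d$. By (5), Proposition 4.2 and (14),
$$\Big\|\sum_{v\in u_d}\xi_v(f_v)\Big\|_p\le C\sqrt{\frac{\rho_d}N}\Big\{|f|_2+\Big(\frac{\rho_j\rho_d}N\Big)^{1/2-1/p}|f|_p\Big\}\le C(j+1)2^{-j/2}\sigma_k[f]_k.$$

For $q\in\{2,p\}$, inequality (13) and the bound (16) at the children of $v$ give $\|U_v(g)\|_q\le4\Omega K_p^2\sigma_j^2|g|_q$. Using (5), Proposition 4.2 and (14) again,
$$\Big\|\sum_{v\in u_d}U_v(f_v)\Big\|_p\le CK_p^2\sigma_j^2\rho_d^{1-1/p}|f|_p\le CK_p^2(d+1)^22^{-d/p}\sigma_k^2|f|_p.$$

Summing over $d$ in (15) bounds the left-hand side of (16) by $C(1+K_p^2\sigma_k^{2/p})\sigma_k[f]_k$. Choose $K_p\ge2C$, and then choose $\epsilon_p$ with $K_p^2\epsilon_p^{2/p}\le1$. This proves (16), including at leaves, where only the term $\xi_u$ is present.

**Conclusion.** It suffices to treat $p\ge4$ a power of two. We may assume $\sigma_D\le\epsilon_p$, since otherwise $\mathcal E_p\le2\le C\sigma_D$. Let $u$ be the root. If $G_u$ fails, a minimal node $v$ with $Z_v>2$ has $\tilde\delta_v(1)>1$. By Markov's inequality and (14),
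$$\mathbb P(G_u^c)\le\sum_{d=0}^D2^d(2K_p\sigma_{D-d})^p\le C\sigma_D^p.$$
On $G_u$, we have $\mu_u(\bar\varphi)=\delta_u(\bar\varphi)-\delta_u(1)\mu_u(\bar\varphi)$. For $|\varphi|\le1$, it follows that
$$\|\mu_u(\bar\varphi)\|_p\le\|\delta_u(\bar\varphi)\|_p+2\|\delta_u(1)\|_p+2\mathbb P(G_u^c)^{1/p}\le C\sigma_D.\qquad∎$$

## Appendix B. Proof of Proposition 2.1(i) for $\Omega<2$

Here $N$ may be much smaller than $T$, so the normalizing constant estimates need not concentrate. We work with normalized measures instead, and allow a small amount of extra mass in the reference measure.

**A norm for random measures.** For $u$ of height $k$, put $\beta_k=2^{k-D}$. Let $\mathcal M_u$ be the convex set of measures $\pi=\mathbb Q_u+\pi'$ with $\pi'\ge0$ and $\pi'(1)\le\beta_k$. For a random signed measure $Y$ on $\mathcal X^u$ and $q\ge2$, let $\mathcal N_q(Y)$ be the infimum of all $a$ such that, for some $\pi\in\mathcal M_u$,
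$$\|Y(f)\|_q\le a\,\pi(|f|^q)^{1/q}\quad\text{for all }f.$$
Convexity of $\mathcal M_u$ and concavity of $x^{1/q}$ give the triangle inequality for $\mathcal N_q$. Since $\pi(1)\le2$, we have $\pi(f^2)^{1/2}\le2\pi(|f|^q)^{1/q}$. In particular, $\mathcal N_q\le2\mathcal N_2$ on deterministic measures. Also, $\pi(|\bar f|^q)\le3^q\pi(|f|^q)$.

If $\pi_l\in\mathcal M_l$ and $\pi_r\in\mathcal M_r$, then $\bar\omega_u\cdot(\pi_l\otimes\pi_r)$ equals $\mathbb Q_u$ plus a nonnegative measure of mass at most $2\Omega\beta_k$. So (13) gives, for independent $Y_l$ and $Y_r$,
$$\mathcal N_q\big(\bar\omega_u\cdot(Y_l\otimes Y_r)\big)\le C\,\mathcal N_q(Y_l)\,\mathcal N_q(Y_r).\tag{17}$$

Given $\pi_v\in\mathcal M_v$ for $v\in u_d$, there is $\pi\in\mathcal M_u$ such that
$$\sum_{v\in u_d}\pi_v(|\bar f_v|^q)\le C\pi(|f|^q)\quad\text{for all }f.\tag{18}$$
For the parts $\mathbb Q_v$, Proposition 3.2 bounds the linear map $f\mapsto(\bar f_v)_v$ on $\mathcal L_2$ and on $\mathcal L_\infty$. Riesz–Thorin interpolation then bounds it on $\mathcal L_q$. For the parts $\pi'_v$, Jensen's inequality gives $|\bar f_v|^q\le A^{q-1}\Gamma^u_v(|\bar f|^q)$ pointwise. The measure $\sum_v\pi'_v\Gamma^u_v$ has mass at most $A2^d\beta_{k-d}=A\beta_k$, which proves (18).

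For $Y_v$ on $\mathcal X^v$, write $Y_v^\uparrow(f)=Y_v(\bar f_v)$. Suppose that the $Y_v$, $v\in u_d$, are independent. Combining (18) with (5), and then with Cauchy–Schwarz, yields
$$\mathcal N_q\Big(\sum_v(Y_v-\mathbb EY_v)^\uparrow\Big)\le C\max_v\{\mathcal N_2(Y_v)+\mathcal N_q(Y_v)\},\tag{19}$$
$$\mathcal N_2\Big(\sum_v\mathbb EY_v^\uparrow\Big)\le C2^{d/2}\max_v\mathcal N_2(\mathbb EY_v).\tag{20}$$

**A stopped error process.** Fix $p\ge40$, and set
$$b_k=K_2\frac{2^{k/2}}N,\qquad e_k=K_1\sqrt{\frac{k+1}N}+4b_k.$$
We will choose $K_1$, $K_2$ and a third constant $K_3$, in that order. The constants $C$ below do not depend on them. We may assume $N\ge K_32^{D/2}$, since otherwise the result follows from $\mathcal E_p\le2$. Then
$$e_k\le\kappa\beta_k^{1/5},\qquad b_k\le\kappa\beta_k^{1/2},\tag{21}$$
where $\kappa\le1/4$ can be made arbitrarily small by increasing $K_3$.

At a leaf, let $G_u$ be the sure event and let $\tilde\delta_u=U_u=0$. At an internal node of height $k$, define
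$$B_u=(\mu_l\otimes\mu_r)(\bar\omega_u)-1,\qquad G_u=G_l\cap G_r\cap\{|B_u|\le\sqrt{e_k}\}.$$
Let $\theta_u=B_u/(1+B_u)$ on $G_u$, and $\theta_u=0$ otherwise. Put
$$S_u=\bar\omega_u\cdot\big((\mathbb Q_l+\delta_l)\otimes(\mathbb Q_r+\delta_r)\big)-\mathbb Q_u,\qquad\tilde\delta_u(f)=(1-\theta_u)S_u(\bar f),$$
$$U_u(f)=(\delta_l\otimes\delta_r)(\bar\omega_u\bar f)-\theta_uS_u(\bar f).$$
At every node, put $\xi_u=1_{G_u}(\mu_u-\tilde\mu_u)$ and $\delta_u=\tilde\delta_u+\xi_u$.

By induction, $S_u(1)=B_u$ on $G_l\cap G_r$. On $G_u$, we have $\tilde\delta_u=\tilde\mu_u-\mathbb Q_u$ and $\delta_u=\mu_u-\mathbb Q_u$. Expanding as before,
$$\delta_u=\sum_{d\ge0}\sum_{v\in u_d}(\xi_v+U_v)^\uparrow,\tag{22}$$
and $\tilde\delta_u$ is the same sum without $\xi_u$.

**The induction.** We prove by induction on the height $k$ that, for $q\in\{2,p\}$,
$$\mathcal N_q(\delta_u)\le e_k,\qquad\mathbb E[1_{G_u}\tilde\mu_u]\le3\pi\ \text{ for some }\pi\in\mathcal M_u.\tag{23}$$
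Assume (23) at all strict descendants of $u$. This is vacuous when $u$ is a leaf.

*Sampling terms.* If the second statement in (23) holds at $v$, applying (5) conditionally gives $\mathcal N_q(\xi_v)\le C/\sqrt N$. By (19), each level sum of the $\xi_v^\uparrow$ obeys a bound of the same form. Read from the deepest level upwards, these sums are martingale differences. Apply (6), and average the reference measures using the concavity of $x^{2/q}$. Fixing $K_1$ large enough, we get
$$\mathcal N_q\Big(\sum_{v\subsetneq u}\xi_v^\uparrow\Big)\le C\sqrt{\frac{k+1}N}\le\frac{K_1}2\sqrt{\frac{k+1}N}.\tag{24}$$
The same bound holds with $\xi_u$ included once the second statement in (23) is known at $u$.

*Remainders.* Let $v\subseteq u$ be internal, of height $j$. Expanding $S_v$ and using (17), with $\mathcal N_q(\mathbb Q_l),\mathcal N_q(\mathbb Q_r)\le1$, gives $\mathcal N_q(S_v)\le Ce_j$. Moreover, $|\theta_v|\le2\min\{\sqrt{e_j},|S_v(1)|\}$. The first of these two bounds on $\theta_v$ gives $\mathcal N_q(U_v)\le Ce_j^{3/2}$. The second, with Cauchy–Schwarz, gives $\mathcal N_2(\mathbb EU_v)\le Ce_j^2$.

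By (19) and (21), for $\kappa$ small enough,
$$\mathcal N_q\Big(\sum_{v\subseteq u}(U_v-\mathbb EU_v)^\uparrow\Big)\le C\sum_{j\le k}e_j^{3/2}\le C\sqrt\kappa\,e_k\le\frac{e_k}2.\tag{25}$$
By (20), for $K_2$ large enough and then $\kappa$ small enough,
$$\mathcal N_2(\mathbb E\tilde\delta_u)\le C\sum_{j\le k}2^{(k-j)/2}e_j^2\le CK_1^2\frac{2^{k/2}}N+Cb_k^2\le b_k.\tag{26}$$
The mean therefore contributes at most $2b_k$ to $\mathcal N_q$. Adding (24) and (25) shows that $\mathcal N_q(\tilde\delta_u)\le e_k$.

*The stopping event.* If $G_u$ fails, then $|S_v(1)|>\sqrt{e_j}$ at some internal node $v\subseteq u$ of height $j$. By Markov's inequality, (21) and $p\ge40$,
$$\mathbb P(G_u^c)\le C\sum_{j\le k}2^{k-j}e_j^{p/2}\le C\kappa^{10}e_k^{p/4}\sum_{j\le k}2^{k-j}\beta_j^2\le\beta_ke_k^{p/4},\tag{27}$$
again for $\kappa$ small enough.

*The mean measure.* For a measurable set $E$, the bounds (21), (26), (27) and $\mathcal N_2(\tilde\delta_u)\le1$ give
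$$\begin{aligned}\mathbb E[1_{G_u}\tilde\mu_u(E)]&\le\mathbb Q_u(E)+|\mathbb E\tilde\delta_u(E)|+\mathbb P(G_u^c)^{1/2}\|\tilde\delta_u(E)\|_2\\&\le\mathbb Q_u(E)+2\beta_k^{1/2}\{\mathbb Q_u(E)+\beta_k\}^{1/2}\le3\{\mathbb Q_u(E)+\beta_k\}.\end{aligned}$$
Hence the positive part of $\frac13\mathbb E[1_{G_u}\tilde\mu_u]-\mathbb Q_u$ has mass at most $\beta_k$. This is the second statement in (23). We may now include $\xi_u$ in (24), and (22) gives the first statement.

**Conclusion.** At the root $u$, for $|\varphi|\le1$, the bounds (23) and (27) give
$$\big\|\mathbb Q^N_{0:T}(\varphi)-\mathbb Q_{0:T}(\varphi)\big\|_{p/4}\le\|\delta_u(\varphi)\|_p+2\mathbb P(G_u^c)^{4/p}\le4e_D.$$
Since $2^D\le2n$, the quantity $e_D$ is at most a constant times $\sqrt{(\log n)/N}+\sqrt n/N$. As $p\ge40$ was arbitrary, this proves the bound for every moment. ∎
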